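\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bth}{\boldsymbol{\theta}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A second-moment proof of polynomial recovery from dependent data with outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A polynomial can be recovered by $\ell_1$-minimization from dependent samples, even when some of them are corrupted. Ho, Schaeffer, Tran, and Ward established this by proving a null space property for the augmented sampling matrix, assuming bounded data and a concentration inequality. Their proof covers the sphere of coefficient vectors by a net that becomes finer as the sample grows. In this work, we give a short proof without a net. We apply concentration only to the entries of the Gram matrix, and one inequality then handles all polynomials at once. The sample size conditions keep their form, and the failure probability is squared. We also correct the non-degeneracy hypothesis, which is too weak in more than one variable.
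\end{abstract}

\maketitle

\section{Introduction}

Many problems in statistics and system identification ask for a nonlinear function to be fitted to measurements taken along one trajectory. Such measurements are dependent, and a few of them may be grossly wrong. When the function is a polynomial, its coefficients and the gross errors solve an underdetermined linear system. The success of $\ell_1$-minimization for this system is governed by the null space property \cite{FR}.

The null space property concerns infinitely many vectors, whereas a concentration inequality concerns one function. A covering argument is the usual bridge between the two. In \cite{XBC}, the authors use a net to correct sparse errors for Gaussian Toeplitz matrices. In \cite{TW}, Tran and Ward recover polynomial vector fields from $m$ corrupted samples of a Lorenz-like flow. They apply a net to the observables $|P|^{1+\eta}$, where $P$ is a polynomial, and allow on the order of $m^{1/(1+\eta)}$ outliers. In \cite[Theorem 3.4]{HSTW}, Ho, Schaeffer, Tran, and Ward treat general bounded data obeying a concentration inequality, and allow a number of outliers proportional to $m$. For a dictionary of $r$ monomials, they bound the size of a net of mesh comparable to $m^{-\delta}$, apply concentration to $|P|$ at each of its $O(m^{\delta r})$ points, pass from the net to the sphere, and estimate the perturbation caused by the corrupted rows. We know of no other proof of their theorem.

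For quadratic losses, it is common to work with the Gram matrix instead, as in the analysis of least squares approximation in \cite{CDL}. In \cite[Section 10]{vdGB}, van de Geer and B\"uhlmann transfer conditions for the Lasso from one Gram matrix to another through the inequality $|c^T\Delta c|\le\|c\|_1^2\max_{j,k}|\Delta_{jk}|$. For independent samples, a null space property in terms of the least Gram eigenvalue and a uniform bound on the dictionary is given in \cite[Theorem 2.5]{ABG}.

In this work, we show that the entrywise inequality of \cite{vdGB} suffices for the theorem of \cite{HSTW}. If $|P|\le M$, then $|P|\ge P^2/M$. All the squares $P^2$ are linear combinations of the same $r^2$ products of monomials, so only $r^2$ fixed averages have to be controlled. This removes the net, its covering number, and the approximation step. We finish as in \cite{HSTW}, by comparing the entries of a kernel vector with its $\ell_1$-norm (see also \cite{DH}), except that we discard the corrupted rows and need no perturbation estimate. The ingredients are standard, and our contribution is the shorter argument.

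Section 2 fixes the notation. Section 3 proves the null space property, compares our statement with the original, and deduces the recovery guarantees. Section 4 applies them to the four classes of data considered in \cite{HSTW}, and Section 5 concludes.

\section{Problem Statement}

Let $\psi_1=1,\psi_2,\dots,\psi_r$ be the monomials of degree at most $p$ in $d$ variables, so that $r=\binom{p+d}{d}$. For $c\in\R^r$, write $P_c=\sum_jc_j\psi_j$. An unknown polynomial $f=P_{\bc}$ is observed through
\[
\bu^{(i)}=\bx^{(i)}+\bth^{(i)}\in\R^d,\qquad y^{(i)}=f(\bx^{(i)})+\varepsilon^{(i)},\qquad i=1,\dots,m.
\]
Throughout, the clean inputs $\bx^{(i)}$ have a common distribution $\mu$ and satisfy $\|\bx^{(i)}\|_\infty\le B_{\mathcal X}$. We write $\E[\varphi]=\int\varphi\,d\mu$. The corruptions satisfy $\|\bth^{(i)}\|_\infty\le B_\Theta$, and at most $s_\theta$ of them are non-zero. No independence is assumed.

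Let $\Phi$ be the $m\times r$ matrix with entries $\psi_j(\bu^{(i)})$, let $A=[Id_m,\Phi]$, and let $\be=\by-\Phi\bc$. The aim is to recover $(\bc,\be)$ by solving
\begin{equation}\label{eq:l1}
\min_{\bc',\be'}\ \|\bc'\|_1+\|\be'\|_1\quad\text{subject to}\quad \by=\Phi\bc'+\be'.
\end{equation}

We use two bounds on the monomials,
\[
M=\max_j\max_{\bx\in\supp\mu}|\psi_j(\bx)|,\qquad L=1+(B_{\mathcal X}+B_\Theta)^p.
\]
Here $1\le M\le L$, and $M$ depends only on $p$, $d$, and $\mu$. After discarding a null event, every $\bx^{(i)}$ lies in $\supp\mu$, and the triangle inequality gives
\begin{equation}\label{eq:sup}
|P_c(\bx^{(i)})|\le M\quad\text{and}\quad|P_c(\bu^{(i)})|\le L\qquad\text{whenever }\|c\|_1=1.
\end{equation}

\section{Reconstruction Guarantee Analysis}

\subsection{Background from Compressive Sensing}
The material in this subsection is standard \cite[Chapter 4]{FR}. We write $v_S$ for the restriction of a vector $v$ to an index set $S$, and $\sigma_s(z)$ for the $\ell_1$-distance from $z$ to the $s$-sparse vectors.

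\begin{definition}
A matrix $A$ has the \emph{null space property} of order $s$ if $\|v_S\|_1<\frac12\|v\|_1$ whenever $v\in\ker A\setminus\{0\}$ and $|S|\le s$. It has the \emph{stable null space property} of order $s$ with constant $\rho\in(0,1)$ if $\|v_S\|_1\le\frac{\rho}{1+\rho}\|v\|_1$ for all such $v$ and $S$.
\end{definition}

\begin{proposition}\label{prop:cs}
Let $z^\#$ minimize $\|z'\|_1$ subject to $Az'=Az$. The null space property of order $s$ implies $z^\#=z$ when $z$ is $s$-sparse. The stable null space property implies $\|z^\#-z\|_1\le\frac{2(1+\rho)}{1-\rho}\sigma_s(z)$ for every $z$.
\end{proposition}

\begin{proof}
Let $v=z^\#-z\in\ker A$, and let $S$ index the $s$ entries of $z$ of largest magnitude. Then
\[
\|z\|_1\ge\|z+v\|_1\ge\|z_S\|_1-\|v_S\|_1+\|v_{S^c}\|_1-\|z_{S^c}\|_1 .
\]
Hence $\|v\|_1-2\|v_S\|_1\le2\sigma_s(z)$, which gives both claims.
\end{proof}

\subsection{Theoretical Guarantees}
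We call $\mu$ \emph{non-degenerate} if no non-zero polynomial of degree at most $p$ vanishes $\mu$-almost everywhere. This is the property used in the proof in \cite{HSTW}. It differs from the definition printed there, and Remark \ref{rem:hyp} shows that it is necessary.

\begin{theorem}\label{thm:nsp}
Let $\mu$ be non-degenerate. There is a constant $D>0$, depending only on $p$, $d$, and $\mu$, with the following property. Let $\delta>0$ and $s\ge s_\theta$. Suppose that $\kappa(m^{-\delta},m)\ge3\delta r\log m$, and that
\begin{equation}\label{eq:conc}
\Pr\left(\left|\frac1m\sum_{i=1}^m\varphi(\bx^{(i)})-\E[\varphi]\right|\ge\zeta\right)\le e^{-\kappa(\zeta,m)}
\end{equation}
holds at $\zeta=m^{-\delta}$ for each of the functions $\varphi_{jk}=\psi_j\psi_k/M$, $1\le j,k\le r$. Suppose also that
\begin{equation}\label{eq:m0}
m\ge\left(\max\{3+3B_{\mathcal X}^p,\,4D^{-1}\}\right)^{1/\delta}.
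\end{equation}
Then, with probability at least $1-m^{-2\delta r}$, the matrix $A=[Id_m,\Phi]$ has
\begin{itemize}
\item[(a)] the null space property of order $s$, if $m>\dfrac{4+8sL}{D}$;
\item[(b)] the stable null space property of order $s$ with constant $\rho\in(0,1)$, if $m>\dfrac{4+4s(1+\rho)L}{\rho D}$.
\end{itemize}
\end{theorem}

\begin{proof}
By non-degeneracy, the quadratic form $c\mapsto\E[P_c^2]$ is positive definite, so
\[
D:=\frac1M\min_{\|c\|_1=1}\E[P_c^2]>0.
\]
Put $\zeta=m^{-\delta}$ and $\Delta_{jk}=\frac1m\sum_i\varphi_{jk}(\bx^{(i)})-\E[\varphi_{jk}]$. By \eqref{eq:m0}, we have $\zeta\le D/4$ and $r^2\le3^r\le\zeta^{-r}$. By \eqref{eq:conc} and the union bound, $\max_{j,k}|\Delta_{jk}|<\zeta$ except with probability at most $r^2\zeta^{3r}\le\zeta^{2r}$. Assume that this bound on the $\Delta_{jk}$ holds. For every $c$ with $\|c\|_1=1$, \eqref{eq:sup} gives
\begin{equation}\label{eq:key}
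\frac1m\sum_{i=1}^m|P_c(\bx^{(i)})|
\ \ge\ \frac1m\sum_{i=1}^m\frac{P_c(\bx^{(i)})^2}{M}
\ =\ \frac{\E[P_c^2]}{M}+\sum_{j,k}c_jc_k\Delta_{jk}
\ \ge\ D-\zeta\ \ge\ \frac34D.
\end{equation}

Up to scaling, a non-zero vector in $\ker A$ is $w=(-\Phi c,c)$ with $\|c\|_1=1$. By \eqref{eq:sup}, its entries are at most $L$ in magnitude, so $\|w_S\|_1\le sL$ whenever $|S|\le s$. Deleting the corrupted indices from the first sum in \eqref{eq:key} removes at most $s$ terms, each at most $M\le L$. Therefore
\begin{equation}\label{eq:lower}
\|w\|_1\ge\|\Phi c\|_1\ge\sum_{i:\,\bth^{(i)}=0}|P_c(\bx^{(i)})|\ge\frac34mD-sL.
\end{equation}
Take $t=2$ in case (a) and $t=(1+\rho)/\rho$ in case (b). In both cases $mD>4tsL$, and so
\[
\|w\|_1>(3t-1)sL\ge t\|w_S\|_1.\qedhere
\]
\end{proof}

Part (a) is \cite[Theorem 3.4]{HSTW} and part (b) is the last item of \cite[Remark 3.5]{HSTW}, where the probability is $1-m^{-\delta r}$. As in that proof, $m$ is taken in the range where the lower bound on $\kappa$ holds. The next two remarks complete the comparison. The proof above does not depend on them.

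\begin{remark}[The hypotheses]\label{rem:hyp}\leavevmode
\begin{itemize}
\item In \cite{HSTW}, non-degeneracy means that every set of full measure is infinite. It is used only to infer our condition, on the ground that a polynomial with infinitely many zeros is zero. This inference is valid for $d=1$ but not for $d\ge2$. For i.i.d.\ uniform data on $[0,1]\times\{0\}$ without corruption, the column of $\Phi$ belonging to $x_2$ vanishes, so the null space property of order $1$ fails for every $m$.

More generally, suppose that $c\ne0$, that $P_c=0$ almost everywhere, and that there is no corruption. Then $(0,c)\in\ker A$ almost surely, so the null space property of order $r$ fails for every $m$. Thus our definition excludes only distributions for which the conclusion is false.

\item In \cite{HSTW}, \eqref{eq:conc} is assumed for all bounded Borel functions. This includes the $\varphi_{jk}$, since only values on $\supp\mu$ matter. Some normalization must, however, be understood in that assumption. If $\mu$ has infinite support, there is a Borel set $V$ with $0<\mu(V)<1/m$, and a large multiple of its indicator makes the left side of \eqref{eq:conc} equal to $1$. Our test functions are bounded by $M$ on $\supp\mu$, just like the functions $|P_c|$, $\|c\|_1=1$, used in \cite{HSTW}.
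\end{itemize}
\end{remark}

\begin{remark}[The constant]\label{rem:const}
The statement in \cite{HSTW} leaves $D$ unspecified, and its proof allows $D_1=\min_{\|c\|_1=1}\E|P_c|$. Our value satisfies $D_1^2/M\le D\le D_1$. If \eqref{eq:conc} holds for all Borel functions bounded by $M$, then $D_1$ can also be reached without a net, as follows.

For $\tau\in\{-1,1\}^r$, the functional $P_c\mapsto D_1\sum_j\tau_jc_j$ has norm at most $1$ on the subspace $\{P_c\}$ of $L^1(\mu)$. By the Hahn--Banach theorem, there is a Borel function $g_\tau$ with $|g_\tau|\le1$ and $\E[g_\tau\psi_j]=D_1\tau_j$ for all $j$. There are $r2^r\le3^r$ functions $g_\tau\psi_j$. Hence, except with probability $\zeta^{2r}$, all their sample means are within $\zeta$ of their expectations. Given $\|c\|_1=1$, choose $\tau$ with $\tau_jc_j=|c_j|$. Then
\[
\frac1m\sum_{i=1}^m|P_c(\bx^{(i)})|\ge\sum_{j=1}^rc_j\,\frac1m\sum_{i=1}^m(g_\tau\psi_j)(\bx^{(i)})\ge D_1-\zeta.
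\]
This replaces \eqref{eq:key}, and the rest of the proof is unchanged with $D=D_1$.
\end{remark}

We now deduce the reconstruction guarantee \cite[Theorem 3.6]{HSTW}.

\begin{theorem}\label{thm:rec}
Let $f$ have at most $s_c$ non-zero coefficients, and assume the hypotheses of Theorem \ref{thm:nsp} with $s=s_c+s_\theta$. With probability at least $1-m^{-2\delta r}$, the following hold.
\begin{itemize}
\item[(a)] If every $\varepsilon^{(i)}$ is zero and $m$ is as in Theorem \ref{thm:nsp}(a), then $(\bc,\be)$ is the unique solution of \eqref{eq:l1}.
\item[(b)] For arbitrary noise, if $m$ is as in Theorem \ref{thm:nsp}(b), then every solution $(\bc^\#,\be^\#)$ of \eqref{eq:l1} satisfies
\[
\|\bc-\bc^\#\|_1+\|\be-\be^\#\|_1\le\frac{2(1+\rho)}{1-\rho}\,\sigma_s\big((\be,\bc)\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:nsp} and Proposition \ref{prop:cs} with $z=(\be,\bc)$. In case (a), the entry $e_i=f(\bx^{(i)})-f(\bu^{(i)})$ vanishes whenever $\bth^{(i)}=0$, so $z$ is $s$-sparse.
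\end{proof}

\begin{remark}\leavevmode
\begin{itemize}
\item In case (a), $\supp\be$ consists of the outliers that change the value of $f$. It is identified in \cite{HSTW} with the set of all outliers, but it can be smaller, for instance when $f$ is constant.
\item The variants in \cite[Remarks 3.5 and 3.7]{HSTW} also follow from \eqref{eq:lower}. In case (a), $\Phi$ has full column rank, and $\|(\Phi c)_S\|_1<\frac12\|\Phi c\|_1$ for $c\ne0$ and $|S|\le s$. For the weighted matrix $[\lambda^{-1}Id_m,\Phi]$ with $\lambda>0$, a kernel vector $w=(-\lambda\Phi c,c)$ with $\|c\|_1=1$ satisfies
\[
\|w_S\|_1\le1+\lambda sL,\qquad \|w\|_1\ge1+\lambda\left(\tfrac34mD-sL\right).
\]
This gives the null space property of order $s$ when $\lambda(mD-8sL)>4$.
\end{itemize}
\end{remark}

\section{Recovery Results for Several Classes of Data}

To apply Theorem \ref{thm:rec}, it remains to check \eqref{eq:conc} for the polynomials $\varphi_{jk}$. Fix a bounded open set $\mathcal X\supset\supp\mu$, and let $B$ bound every $|\varphi_{jk}|$ on $\mathcal X$. We quote four known inequalities, in which $a$, $b$, and $\beta$ are positive constants.

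\begin{lemma}\label{lem:conc}
Let $\{\bx^{(i)}\}$ be stationary, and let $q$ be the left side of \eqref{eq:conc} for $\varphi=\varphi_{jk}$ and $\zeta>0$.
\begin{itemize}
\item[(i)] \emph{I.i.d.\ data} \cite{Ho}. If the $\bx^{(i)}$ are independent, then $q\le2\exp(-m\zeta^2/(2B^2))$.

\item[(ii)] \emph{Exponentially strongly $\alpha$-mixing data} \cite[Theorem 4.3]{MM}. Suppose that the strong mixing coefficients satisfy $\alpha(n)\le a\exp(-bn^\beta)$. If $m_\alpha=\lfloor m/\lceil(8m/b)^{1/(\beta+1)}\rceil\rfloor\ge2$, then
\[
q\le2(1+4e^{-2}a)\exp\left(-\frac{m_\alpha\zeta^2}{2B^2+4B\zeta/3}\right).
\]

\item[(iii)] \emph{Geometrically $\mathcal C$-mixing data} \cite[Definition 2.5 and Theorem 3.1]{HS}. Suppose that the $\mathcal C$-mixing coefficients for the semi-norm $\sup_{\mathcal X}\|\nabla h\|_1$, or their time-reversed versions, are at most $a\exp(-bn^\beta)$. Then, for $m$ above a threshold independent of $\zeta$,
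\[
q\le4\exp\left(-\frac{m\zeta^2}{8(\log m)^{2/\beta}(B^2+2B\zeta/3)}\right).
\]

\item[(iv)] \emph{Uniformly ergodic Markov chains} \cite{KLM}. Suppose that the transition kernel satisfies $K^{k_0}(\bx,\cdot)\ge b\,\nu$ for all $\bx$, where $k_0\ge1$ is an integer and $\nu$ is a probability measure. If $m\ge1+3k_0B/(b\zeta)$, then
\[
q\le2\exp\left(-\frac{m-1}{2}\left(\frac{b\zeta}{k_0B}-\frac3{m-1}\right)^2\right).
\]
\end{itemize}
\end{lemma}

\begin{theorem}
Let the clean inputs belong to one of these four classes, let $\mu$ be non-degenerate, and let every $\varepsilon^{(i)}$ be zero. Fix $0<\delta<1/2$, with $\delta<\beta/(2\beta+2)$ in case (ii). For all sufficiently large $m$, with probability at least $1-m^{-2\delta r}$, the pair $(\bc,\be)$ is the unique solution of \eqref{eq:l1} whenever $8(s_c+s_\theta)L<mD-4$.
\end{theorem}

\begin{proof}
At $\zeta=m^{-\delta}$, the relevant bound in Lemma \ref{lem:conc} applies for all large $m$, and it is eventually at most $\exp(-m^\gamma)$ for some $\gamma>0$. Since there are finitely many $\varphi_{jk}$, one threshold serves for all of them. For large $m$, we also have $m^\gamma\ge3\delta r\log m$ and \eqref{eq:m0}. Theorem \ref{thm:rec}(a) now applies.
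\end{proof}

The smoothness of the $\varphi_{jk}$ is convenient in case (iii). The inequality applies to them directly, whereas the functions $|P_c|$ are in general not differentiable.

\section{Conclusion}

The recovery guarantee of \cite{HSTW} follows from the concentration of the sample moments of degree at most $2p$. Once these finitely many moments are accurate, \eqref{eq:key} bounds the sampled $\ell_1$-norm of every polynomial from below, and boundedness of the data gives the null space property. Like the original proof, this argument forces $\Phi$ to have full column rank. It therefore does not address the undersampled regime $m<r$ raised in \cite{HSTW}.

\begin{thebibliography}{99}

\bibitem{ABG} B. Adcock, S. Brugiapaglia, and A. Gupta, \emph{The devil in the (de)tails: an improved recovery guarantee for sparse approximation}, arXiv:2606.26459, 2026.

\bibitem{CDL} A. Cohen, M. A. Davenport, and D. Leviatan, \emph{On the stability and accuracy of least squares approximations}, Found. Comput. Math. 13 (2013), 819--834.

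\bibitem{DH} D. L. Donoho and X. Huo, \emph{Uncertainty principles and ideal atomic decomposition}, IEEE Trans. Inform. Theory 47 (2001), 2845--2862.

\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{HS} H. Hang and I. Steinwart, \emph{A Bernstein-type inequality for some mixing processes and dynamical systems with an application to learning}, Ann. Statist. 45 (2017), 708--743. Numbering as in arXiv:1501.03059.

\bibitem{HSTW} L. S. T. Ho, H. Schaeffer, G. Tran, and R. Ward, \emph{Recovery guarantees for polynomial approximation from dependent data with outliers}, arXiv:1811.10115, 2018. A journal version appeared in J. Approx. Theory 259 (2020). All numbering and comments here refer to the arXiv version.

\bibitem{Ho} W. Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. 58 (1963), 13--30.

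\bibitem{KLM} I. Kontoyiannis, L. A. Lastras-Monta\~no, and S. P. Meyn, \emph{Relative entropy and exponential deviation bounds for general Markov chains}, Proc. IEEE Int. Symp. Inform. Theory, 2005, 1563--1567.

\bibitem{MM} D. S. Modha and E. Masry, \emph{Minimum complexity regression estimation with weakly dependent observations}, IEEE Trans. Inform. Theory 42 (1996), 2133--2145.

\bibitem{TW} G. Tran and R. Ward, \emph{Exact recovery of chaotic systems from highly corrupted data}, Multiscale Model. Simul. 15 (2017), 1108--1129; arXiv:1607.01067.

\bibitem{vdGB} S. A. van de Geer and P. B\"uhlmann, \emph{On the conditions used to prove oracle results for the Lasso}, Electron. J. Stat. 3 (2009), 1360--1392; arXiv:0910.0722.

\bibitem{XBC} W. Xu, E.-W. Bai, and M. Cho, \emph{Toeplitz matrix based sparse error correction in system identification: outliers and random noises}, arXiv:1212.0877, 2012.

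\end{thebibliography}

\end{document}
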